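# On Shaping and Amplitude Correlation for Phase-Noise Channels: Sharp High-SNR Limits and a Minimax Input

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how much can be gained at high signal-to-noise ratio (SNR) by adapting the input of a channel to its phase noise. The channel is the discrete-time, single-antenna additive white Gaussian noise (AWGN) channel without feedback, and the phase noise is any process independent of the input and the AWGN. Under an average-power constraint, one fixed independent and identically distributed (iid) input, with Nakagami amplitudes of parameter 0.7274, is within $0.1206+o(1)$ bit of capacity. The $o(1)$ term vanishes with growing SNR, uniformly over all phase-noise laws. The constant is a Chernoff information between a Rayleigh and a half-normal law, and it is sharp. For each SNR and each input made of iid blocks of any length, we construct a stationary ergodic phase noise on which that input loses at least $0.1206-o(1)$ bit. On a similar SNR-dependent process, even the best iid input loses at least $0.0615-o(1)$ bit. Under a peak-power constraint the sharp constant is 0.0861 bit, and Wiener phase noise is already a worst case. For Wiener phase noise alone under the average-power constraint, we place the best constant between 0.059 and 0.1206 bit.

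## I. Introduction

A receiver that tracks the phase of an oscillator learns more from strong symbols than from weak ones. The amplitude of one symbol therefore affects the rate carried by its neighbors, and a good input may have to be both non-Gaussian and correlated.

Lapidoth [2] found the high-SNR capacity for every fixed stationary ergodic phase noise of finite entropy rate. It is attained by iid half-normal amplitudes. The convergence is not uniform in the noise law, because Rayleigh amplitudes are optimal when the phase noise is negligible. Katz and Shamai [3] proved that the optimal amplitude is discrete for the memoryless noncoherent channel. High-SNR results for block-constant phase and for multi-antenna models can be found in [4]–[6].

Khanzadi, Krishnan, Söder, and Eriksson [1] studied the transition between the Rayleigh and half-normal regimes for Wiener phase noise. Their upper bound uses an output law that interpolates between the two. Their lower bound uses independent blocks of $M$ correlated amplitudes, tuned to the SNR and to the innovation variance. The two bounds are compared by simulation. Barletta and Rini [7] later gave closed-form bounds for the Wiener channel at every SNR. These show that iid Gaussian inputs lose at most 6.65 bits, a gap restated as 7.36 bits in [8].

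This leaves open how much the shaping, correlation, and tuning in [1] can be worth, for the Wiener model or any other. Related questions about fixed inputs were studied for additive noise by Zamir and Erez [9] and for discrete channels by Shulman and Feder [10]. We know of no earlier bound of this kind for arbitrary phase noise.

### Contributions

All results concern the limit of high SNR, with the phase-noise law allowed to depend on the SNR. They therefore cover the transition regime of [1].

- Under an average-power constraint, no input beats one fixed iid Nakagami input by more than $0.1206+o(1)$ bit, whatever the phase noise (Theorem 3).
- No block-independent input, of any block length, has a better guarantee over stationary ergodic phase noise (Theorem 6).
- When the input may be tuned to the noise, the largest gain over the best iid input lies between 0.0615 and 0.1206 bit (Proposition 7).
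- Under a peak-power constraint, the guarantee improves to 0.0861 bit, and this is sharp within the Wiener family (Theorem 3 and Proposition 8).

The upper bound compares capacity with the information rate of an explicit input. Unlike [7], it does not evaluate either quantity in closed form.

### Organization of the Paper

Section II defines the channel and the loss of an input. Section III expresses the effect of any phase noise through a single function. Section IV bounds the loss from above, and Section V constructs worst-case noise. Section VI evaluates the constants and returns to the inputs of [1]. Technical proofs are in the appendices.

### Notation

Information is measured in nats unless bits are indicated, and decimals are rounded. Boldface letters are vectors of length $n$. We write $h$ for differential entropy, $\mathcal D$ for relative entropy, $\psi=\Gamma'/\Gamma$, and $x^+=\max\{x,0\}$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to growing SNR and are uniform in $n$, in the input, and in the phase-noise law. The Gibbs inequality means $\mathbb E_{p'}u\le \mathcal D(p'\|p)+\ln\mathbb E_p e^{u}$.

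## II. System Model

### A. The channel

We consider
$$y_k=x_ke^{j\phi_k}+w_k,\qquad k=1,\dots,n, \tag{1}$$
where the $w_k$ are iid $\mathcal{CN}(0,1)$ and $\mathbf x,\boldsymbol\phi,\mathbf w$ are independent. The law of $\boldsymbol\phi$ is arbitrary. *Wiener phase noise* is the case $\phi_k=\phi_{k-1}+\Delta_k$, with $\phi_0$ uniform, $\Delta_k$ iid $\mathcal N(0,\sigma_\Delta^2)$, and $0<\sigma_\Delta^2<\infty$.

The SNR is $P\ge2$. The input satisfies either the average-power constraint
$$\frac1n\sum_k\mathbb E|x_k|^2\le P \tag{2a}$$
or the peak-power constraint
$$|x_k|^2\le P\quad\text{for all }k. \tag{2b}$$

### B. Energy input-output relation

Let $s_k=|x_k|^2$ and $t_k=|y_k|^2$. Given $\mathbf x$, the $t_k$ are independent and distributed as $|\sqrt{s_k}+w_k|^2$, whatever the phase noise. In particular,
$$\mathbb E[t_k|\mathbf x]=s_k+1,\qquad \mathbb E[(t_k-s_k)^2|\mathbf x]=2s_k+2. \tag{3}$$

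### C. Definition of capacity and loss

Let $C_n=\frac1n\sup I(\mathbf x;\mathbf y)$, where the supremum is over inputs that meet the constraint. The *loss* of a sequence of inputs is
$$\limsup_{n\to\infty}\Big[C_n-\frac1nI(\mathbf x;\mathbf y)\Big].$$
An input is *block-independent of length $M$* if its consecutive blocks of $M$ symbols are iid. For such inputs, $n$ runs through the multiples of $M$. This class contains the inputs of [1].

## III. Mutual Information

For a deterministic $\mathbf s\in[0,\infty)^n$, define
$$F(\mathbf s)=I(\boldsymbol\phi;\mathbf z),\qquad z_k=\sqrt{s_k}\,e^{j\phi_k}+w_k. \tag{4}$$
This is the information about the phase noise revealed by known symbols of energies $\mathbf s$. It satisfies $0\le F(\mathbf s)\le\sum_k\ln(1+s_k)$.

Removing the phases of a known input turns $\mathbf y$ into $\mathbf z$. Hence $h(\mathbf y|\mathbf x)=n\ln\pi e+\mathbb EF(\mathbf s)$. Polar coordinates give $h(\mathbf y)\le n\ln\pi+h(\mathbf t)$, so every input satisfies
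$$I(\mathbf x;\mathbf y)\le h(\mathbf t)-n-\mathbb EF(\mathbf s). \tag{5}$$
Now let $\tilde{\mathbf x}$ be iid and circularly symmetric, with energies $\tilde s_k$ and output $\tilde{\mathbf y}$. Then $h(\tilde{\mathbf y})\ge h(\tilde{\mathbf y}|\boldsymbol\phi,\mathbf w)=n\ln\pi+nh(\tilde s_1)$, which gives
$$I(\tilde{\mathbf x};\tilde{\mathbf y})\ge nh(\tilde s_1)-n-\mathbb EF(\tilde{\mathbf s}). \tag{6}$$

The upper bound needs only one property of $F$. Let $\mathcal F$ be the class of Lipschitz functions $f$ on $[0,\infty)$ that satisfy, almost everywhere,
$$0\le f'(s)\le\min\Big\{\frac1{1+s},\ \frac1{2s}+\frac3{s^2}\Big\}. \tag{7}$$
This class is closed under averaging.

**Lemma 1:** As a function of any one coordinate, $F$ belongs to $\mathcal F$.

*Proof:* Let $\mathbf z_{-k}$ be $\mathbf z$ without $z_k$. Then
$$F=I(\boldsymbol\phi;\mathbf z_{-k})+I(e^{j\phi_k};z_k|\mathbf z_{-k}),$$
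and only the second term depends on $s_k$. The I-MMSE identity [11] states that $\frac{d}{ds}I(V;\sqrt sV+w)$ equals the minimum mean-square error of estimating $V$ from $\sqrt sV+w$, for $w\sim\mathcal{CN}(0,1)$ and square-integrable $V$. Applied conditionally, it gives
$$\frac{\partial F}{\partial s_k}=\mathbb E\big|e^{j\phi_k}-\mathbb E[e^{j\phi_k}|\mathbf z]\big|^2.$$
It suffices to exhibit two estimators. Put $s=s_k$. The estimator $\sqrt s\,z_k/(1+s)$ has error $1/(1+s)$, which proves (7) for $s\le1$.

For $s\ge1$, write $a=z_k/\sqrt s=e^{j\phi_k}(1+\zeta)$, where $\zeta\sim\mathcal{CN}(0,1/s)$. Use the estimator $a(3-|a|^2)/2$. After rotation by $-\phi_k$, its error is
$$\tfrac12\big[\zeta(1-|\zeta|^2)-\bar\zeta-\zeta^2-2|\zeta|^2\big].$$
The four terms are orthogonal by circular symmetry, and $\mathbb E|\zeta|^{2i}=i!\,s^{-i}$. The mean-square error is therefore $\frac1{2s}+\frac3{2s^2}+\frac3{2s^3}\le\frac1{2s}+\frac3{s^2}$. ∎

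Lemma 1 allows us to evaluate $F$ at the received energies. Indeed, $F(\mathbf t)-F(\mathbf s)\le\sum_k(t_k-s_k)^+/(1+s_k)$. By (3) and Jensen's inequality, the conditional mean of the $k$th term is at most
$$\sqrt{\frac2{1+s_k}}\le\frac2{\sqrt{2+s_k}}\le\mathbb E[\eta(t_k)|\mathbf x],\qquad \eta(t)\triangleq\frac2{\sqrt{1+t}}.$$
Thus
$$\mathbb EF(\mathbf s)\ge\mathbb EF(\mathbf t)-\sum_k\mathbb E\eta(t_k). \tag{8}$$

## IV. Capacity Upper Bound

We treat both constraints together. For a parameter $m\in[\frac12,1]$, define the following quantities.

| | Average power | Peak power |
|---|---|---|
| $v(x)$, $x>0$ | $e^{-mx}$ | $\mathbf 1\{x\le1\}$ |
| $Z(\alpha)=\int_0^\infty x^{\alpha-1}v(x)\,dx$ | $\Gamma(\alpha)m^{-\alpha}$ | $1/\alpha$ |
| $c(t)$ | $mt/P$ | $P^{-3/4}(t-P)^+$ |
| $b$ | $m$ | $0$ |
| $\varepsilon_P$ | $P^{-1/2}\ln P$ | $P^{-1/4}$ |

By (3), every admissible input satisfies
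$$\frac1n\sum_k\mathbb Ec(t_k)\le b+O(\varepsilon_P). \tag{9}$$

Let $\xi$ have density $x^{m-1}v(x)/Z(m)$, so that
$$h(\xi)=\ln Z(m)+b+(1-m)\mathbb E\ln\xi. \tag{10}$$
The *$m$-input* $\tilde{\mathbf x}$ is iid and circularly symmetric, with energies distributed as $P\xi$. It meets the constraint. Under (2a), its amplitude is Nakagami-$m$, which is Rayleigh for $m=1$ and half-normal for $m=\frac12$.

We use the duality approach [12], as [1] does. The auxiliary law here has memory and is built from $F$ itself:
$$\frac1{\mathcal Z}\exp\Big(-F(\mathbf t)+\sum_k[\eta(t_k)-c(t_k)]\Big),$$
where $\mathcal Z$ is the normalizing constant. Bound $h(\mathbf t)$ in (5) by the cross-entropy with this density, and apply (8) and (9). The terms in $F$ and $\eta$ cancel, leaving
$$C_n\le\frac1n\ln\mathcal Z+b-1+O(\varepsilon_P). \tag{11}$$

We estimate $\mathcal Z$ one coordinate at a time, as in the martingale method for concentration [13]. Let
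$$K=\sup_{f\in\mathcal F}\int_0^\infty e^{\mathbb Ef(P\xi)-f(t)+\eta(t)-c(t)}\,dt,$$
and set $F_k(t_1,\dots,t_k)=\mathbb EF(t_1,\dots,t_k,\tilde s_{k+1},\dots,\tilde s_n)$. The function $t_k\mapsto F_k$ lies in $\mathcal F$, and its mean at $t_k=P\xi$ is $F_{k-1}$. Therefore
$$\int_0^\infty e^{-F_k+\eta(t_k)-c(t_k)}\,dt_k\le Ke^{-F_{k-1}}.$$
Integrating over $t_n,\dots,t_1$ in turn gives $\mathcal Z\le K^ne^{-\mathbb EF(\tilde{\mathbf s})}$. Subtracting (6) from (11), we obtain
$$C_n-\frac1nI(\tilde{\mathbf x};\tilde{\mathbf y})\le\ln\frac KP+b-h(\xi)+O(\varepsilon_P). \tag{12}$$
The right-hand side depends on neither $n$ nor the phase noise.

At high SNR, (7) reduces to $0\le sf'(s)\le\frac12$. More precisely, Appendix I shows that
$$\frac KP\le\sup_g\ e^{\mathbb Eg(\xi)}\int_0^\infty e^{-g(x)}v(x)\,dx+O(\varepsilon_P), \tag{13}$$
where $g$ ranges over the locally Lipschitz functions with $0\le xg'(x)\le\frac12$. The next lemma solves this functional optimization.

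**Lemma 2:** Let $\tau$ be a real random variable with a log-concave density. Suppose that $\mathbb Ee^{\theta\tau}$ is finite for $\theta$ in a neighborhood of $[\theta_-,\theta_+]$. Among Lipschitz functions $u$ with $\theta_-\le u'\le\theta_+$, the functional
$$\Lambda(u)=\ln\mathbb Ee^{u(\tau)}-\mathbb Eu(\tau)$$
is maximized by $u(\tau)=\theta_-\tau$ or by $u(\tau)=\theta_+\tau$.

*Proof:* See Appendix II. ∎

The variable $\tau=\ln\xi$ has a log-concave density, and $\mathbb Ee^{\theta\tau}$ is finite for $\theta>-m$. Take $u(\tau)=(1-m)\tau-g(e^\tau)$, whose slope lies in $[\frac12-m,1-m]$. Then $\Lambda(u)$ differs from the logarithm of the functional in (13) by a constant that does not depend on $g$. The supremum is therefore attained at $g=0$ or at $g=\frac12\ln x$, and it equals
$$\max\big\{Z(1),\ Z(\tfrac12)\,e^{\frac12\mathbb E\ln\xi}\big\}. \tag{14}$$

We choose $m$ to make the two terms equal. Under (2a) we have $\mathbb E\ln\xi=\psi(m)-\ln m$, and under (2b) we have $\mathbb E\ln\xi=-1/m$. The respective choices are
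$$\psi(m_{\rm av})=-\ln\pi,\qquad m_{\rm pk}=\frac1{2\ln2}.$$
Both lie in $(\frac12,1)$. By (10), (13), and (14), the right-hand side of (12) is then at most $\ln Z(1)-\ln Z(m)-(1-m)\mathbb E\ln\xi+O(\varepsilon_P)$. In the two cases, the constant is
$$\delta_{\rm av}=(1-m_{\rm av})\ln\pi-\ln\Gamma(m_{\rm av}),\qquad
\delta_{\rm pk}=2(1-m_{\rm pk})\ln2+\ln m_{\rm pk}. \tag{15}$$
We have proved the following result.

**Theorem 3:** For every $n$, every law of $\boldsymbol\phi$, and every $P\ge2$, the $m_{\rm av}$-input satisfies, under (2a),
$$C_n\le\frac1nI(\tilde{\mathbf x};\tilde{\mathbf y})+\delta_{\rm av}+O(P^{-1/2}\ln P).$$
Under (2b), the $m_{\rm pk}$-input satisfies
$$C_n\le\frac1nI(\tilde{\mathbf x};\tilde{\mathbf y})+\delta_{\rm pk}+O(P^{-1/4}).$$
The implied constants are absolute.

The value $m_{\rm av}$ maximizes the concave function $(1-m)\ln\pi-\ln\Gamma(m)$. Hence $\delta_{\rm av}$ is the Chernoff information between the densities $e^{-x}$ and $(\pi x)^{-1/2}e^{-x}$. These are the energy densities of a Rayleigh and a half-normal amplitude, the two laws between which the auxiliary distribution of [1] interpolates.

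## V. Worst-Case Phase Noise and the Lower Bound on the Loss

### A. A constraint on every input

Let $f_{\rm u}$ denote $F$ for a single uniform phase. Its asymptotic form is the polyphase capacity [14]:
$$f_{\rm u}(s)-\tfrac12\ln s\to\kappa\triangleq\tfrac12\ln(4\pi/e),\qquad s\to\infty. \tag{16}$$
Let $\bar p$ be the density of $\mathbf z$ under iid uniform phase noise. It depends only on the moduli $|z_k|$, whose law is the same for every phase noise. Thus $\sum_kf_{\rm u}(s_k)-F(\mathbf s)=\mathcal D(p_{\mathbf z}\|\bar p)$. By data processing, with phases taken modulo $2\pi$,
$$0\le\sum_kf_{\rm u}(s_k)-F(\mathbf s)\le\mathcal D(p_{\boldsymbol\phi}\|\text{uniform}). \tag{17}$$

Fix $m\in[\frac12,1]$, put $\lambda=2(1-m)$, and let $q$ be the density proportional to $t^{m-1}e^{-c(t)}$. To each input we attach the numbers
$$A=\frac1nh(\mathbf t)-1,\qquad B=\frac1n\sum_k\mathbb Ef_{\rm u}(s_k),\qquad D=\frac1n\mathcal D(p_{\mathbf t}\|q^{\otimes n}).$$
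They do not depend on the phase noise. For a block-independent input, they do not depend on $n$ either.

Define $U(m)=m\ln P+\ln Z(m)+b-1-\lambda\kappa$. Explicitly,
$$U(m)=\begin{cases}m\ln(P/m)+\ln\Gamma(m)-(1-m)\ln4\pi&\text{under (2a)},\\ m\ln P-\ln m-1-\lambda\kappa&\text{under (2b)}.\end{cases} \tag{18}$$

**Lemma 4:** For fixed $m$, every admissible input satisfies
$$A-\lambda B\le U(m)-\tfrac12D+o(1).$$

*Proof:* By (16), the function $\bar\eta(t)=\eta(t)+(\frac12\ln t+\kappa-f_{\rm u}(t))^+$ is bounded and vanishes at infinity. Applying (8) to iid uniform phase noise gives
$$nB\ge\sum_k\mathbb E\big[\tfrac12\ln t_k+\kappa-\bar\eta(t_k)\big].$$
The normalizing constant of $q$ is $P^m(Z(m)+o(1))$. Hence, by (9),
$$h(\mathbf t)\le n\big[m\ln P+\ln Z(m)+b-D+o(1)\big]+\frac\lambda2\sum_k\mathbb E\ln t_k.$$
The logarithmic moments are finite and cancel, so
$$A-\lambda B\le U(m)-D+\frac1n\sum_k\mathbb E\bar\eta(t_k)+o(1).$$
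By the Gibbs inequality, the remaining average is at most $\frac12D+\frac12\ln\int qe^{2\bar\eta}$. The integral tends to one, because the mass that $q$ gives to any bounded interval tends to zero. ∎

We also need two achievable rates. For every phase noise, (6) and (10) give
$$\frac1nI(\tilde{\mathbf x};\tilde{\mathbf y})\ge
\begin{cases}U(1)-\frac1n\mathbb EF(\tilde{\mathbf s})&\text{for the $1$-input},\\[2pt] U(\frac12)-o(1)&\text{for the $\frac12$-input}.\end{cases} \tag{19}$$
The second line uses the left inequality of (17) and $\mathbb Ef_{\rm u}(P\xi)=\frac12\mathbb E\ln(P\xi)+\kappa+o(1)$. This last relation follows from (16) by dominated convergence, with a constant plus $|\ln\xi|$ as the dominating function.

### B. Phase noise that can be either decoded or ignored

In this subsection the constraint is (2a). The information carried by a random codebook grows with the SNR until the codebook becomes decodable, and then stops growing (see, e.g., [15]). We use such a codebook as the phase noise.

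Fix $R\ge0$ and integers $L$ and $N$. Divide time into frames, each consisting of $N$ segments of $L$ symbols. Generate the phase as follows.

1. For each frame, draw a table of $J=\lceil e^{LR}\rceil$ rows and $L$ columns, with iid uniform phases as entries.
2. In each segment, copy a uniformly chosen row of the frame's table.
3. Shift the whole sequence by an offset uniform on $\{0,\dots,NL-1\}$.

All choices are independent. The result is a sequence of iid frames with a uniform offset, so it is stationary and ergodic. The receiver is told nothing about the tables.

**Lemma 5:** Given $P$, $M$, $R$, and $\epsilon>0$, one can choose $L$ and $N$ so that the following hold.

(i) Every block-independent input of length $M$ and power at most $P$ satisfies
$$\liminf_n\frac1n\mathbb EF(\mathbf s)\ge\min\{R,B\}-\epsilon.$$

(ii) Every iid input of power at most $2P$ satisfies
$$\limsup_n\frac1n\mathbb EF(\mathbf s)\le R+\epsilon.$$

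*Proof:* See Appendix III. ∎

Take $\epsilon=1/P$. By (5) and part (i), a block-independent input of length $M$ has
$$\limsup_n\frac1nI(\mathbf x;\mathbf y)\le A-\min\{R,B\}+o(1). \tag{20}$$

A better transmitter uses two modes. During the first $\lfloor(1-\lambda)n\rfloor$ symbols it sends the Rayleigh input with power $P/m$. During the rest it independently sends the half-normal input with power $P/(2m)$. This meets (2a), since $(1-\lambda)+\lambda/2=m$. By independence, the mutual information is at least the sum of those of the two parts. Hence (19) and part (ii) give
$$\begin{aligned}\liminf_nC_n&\ge(1-\lambda)\Big(\ln\frac Pm-R\Big)+\frac\lambda2\ln\frac P{4m}-o(1)\\&=U(m)+(1-m)\ln\pi-\ln\Gamma(m)-(1-\lambda)R-o(1).\end{aligned} \tag{21}$$

Given a block-independent input, we place it exactly at the decoding threshold by choosing $R=B$. With $m=m_{\rm av}$, (20) and (21) show that its loss is at least
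$$\delta_{\rm av}+U(m)-(A-\lambda B)-o(1).$$
Lemma 4 and Theorem 3 now yield the main lower bound.

**Theorem 6:** Assume (2a). For every $P\ge2$ and every block-independent input of any length, there is a stationary ergodic phase noise on which the loss of that input is at least
$$\delta_{\rm av}+\tfrac12D-o(1),$$
where $D$ is evaluated at $m=m_{\rm av}$. Consequently,
$$\lim_{P\to\infty}\ \inf_{\text{block-independent inputs}}\ \sup_{\text{stationary ergodic phase noise}}\ \text{loss}=\delta_{\rm av}.$$

The term $D$ also gives a form of uniqueness. Any family of block-independent inputs that attains this limit has $D\to0$. Its received energies thus approach the iid Gamma law of shape $m_{\rm av}$ in normalized relative entropy.

The restriction to block-independent inputs can be dropped if nonstationary noise is allowed. Given any input of length $n$, take $m=m_{\rm av}$. Make the phase iid uniform at the $\lceil\lambda n\rceil$ times with the largest $\mathbb Ef_{\rm u}(s_k)$, and zero elsewhere. By (5), the rate of the input is at most $A-\lambda B$. Using the half-normal mode at those times and the Rayleigh mode elsewhere achieves (21) with $R=0$, up to a rounding term $O(n^{-1}\ln P)$. The gap to $C_n$ is therefore at least $\delta_{\rm av}-o(1)-O(n^{-1}\ln P)$.

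We next fix the noise first and allow the input to be tuned to it. Choose
$$R=U(1)-U(\tfrac12)=\tfrac12\ln2P.$$
Lemma 4 at $m=1$ and at $m=\frac12$ bounds both $A-R$ and $A-B$ by $\frac12\ln(P/2)+o(1)$. The right-hand side of (20) therefore obeys the same bound. On the other hand, (21) becomes
$$\liminf_nC_n\ge\tfrac12\ln(P/2)-m\ln m-(1-m)\ln2-o(1).$$
Taking $m=2/e$ gives the following result.

**Proposition 7:** Assume (2a). For every $P\ge2$ and every $M$, there is a stationary ergodic phase noise on which every block-independent input of length $M$ has loss at least $\delta_{\rm c}-o(1)$, where
$$\delta_{\rm c}=\frac2e-\ln2.$$

With $M=1$, this proposition and Theorem 3 place the largest high-SNR gap between capacity and the best iid rate in the interval $[\delta_{\rm c},\delta_{\rm av}]$.

### C. Wiener phase noise

Fix $P$ and either constraint. We consider one small and one large innovation variance.

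First let $\sigma_\Delta^2$ be small, and consider the $1$-input. The function $F$ is subadditive over disjoint windows. For a window of length $L$, the Gaussian entropy bound and the concavity of $\ln\det$ give $\mathbb EF\le\ln\det(\mathrm I+P\Sigma)$, where $\Sigma_{kl}=e^{-\sigma_\Delta^2|k-l|/2}$. As $\sigma_\Delta^2\to0$, this bound tends to $\ln(1+LP)$. Choosing $L$ large and then $\sigma_\Delta^2$ small makes $\limsup_n\mathbb EF/n\le1/P$. By (5) and (19), the gap of any input to $C_n$ is then at least $U(1)-A-o(1)$ for large $n$.

Next let $\sigma_\Delta^2$ be large. The right-hand side of (17) is at most $n[\ln2\pi-h(\Delta_1\bmod2\pi)]$, which can be made smaller than $n/P$. By (5) and (19), the gap of any input to $C_n$ is then at least $U(\frac12)-(A-B)-o(1)$.

Average the two gaps with weights $1-\lambda$ and $\lambda$. By Lemma 4, one of the two losses is at least
$$(1-\lambda)U(1)+\lambda U(\tfrac12)-U(m)-o(1).$$
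Under (2b) with $m=m_{\rm pk}$, the constant is $\lambda\ln2+\ln m=\delta_{\rm pk}$. Under (2a) with $m=m_{\rm av}$, it is $\delta_{\rm av}+m\ln m+(1-m)\ln2\ge\delta_{\rm av}-\delta_{\rm c}$.

**Proposition 8:** For every $P\ge2$ and every sequence of admissible inputs, there is a Wiener phase noise on which the loss is at least $\delta_{\rm pk}-o(1)$ under (2b), and at least $\delta_{\rm av}-\delta_{\rm c}-o(1)$ under (2a). In particular, $\delta_{\rm pk}$ in Theorem 3 is sharp even for the Wiener family.

## VI. Numerical Results

The shape parameters are $m_{\rm av}=0.7274$ and $m_{\rm pk}=0.7213$. Table I lists the resulting limits.

**Table I.** Smallest worst-case loss at high SNR, in bits per channel use.

| Constraint | Phase noise | Inputs | Loss |
|---|---|---|---|
| Average | Stationary ergodic | Block-independent, not tuned to the noise | 0.1206 |
| Average | Stationary ergodic | iid, tuned to the noise | 0.0615 to 0.1206 |
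| Average | Wiener | Arbitrary, not tuned to $\sigma_\Delta^2$ | 0.059 to 0.1206 |
| Peak | Wiener, or arbitrary | Arbitrary, not tuned to the noise | 0.0861 |

These values can be compared with the amplitude density proposed in [1, Sec. V]. That density is proportional to $g_{\mathbf r}^{-M/2}e^{-\beta\sum_ks_k}$, where $g_{\mathbf r}$ is the variance of the last phase-difference noise in a block given the earlier ones. At $\sigma_\Delta^2=0$,
$$g_{\mathbf r}\propto\frac1{s_M}+\frac1{s_1+\dots+s_{M-1}}.$$
A change of variables shows that $s_M/\sum_ks_k$ is $\mathrm{Beta}(\frac{M+1}2,M-\frac12)$ and independent of $\sum_ks_k$. The last symbol thus has power $(M+1)P/3$, and each of the others has power $(2M-1)P/(3M-3)$. By the Gaussian entropy bound, the high-SNR loss is at least
$$-\frac1M\Big[\ln\frac{M+1}3+(M-1)\ln\frac{2M-1}{3M-3}\Big].$$
This equals 0.132 bit at $M=5$, which already exceeds $\delta_{\rm av}$, and it tends to 0.585 bit as $M$ grows. The simulations in [1] use $M=2,3$ and positive variances, and are not contradicted. The calculation does show that lengthening the blocks in that family need not lead toward capacity.

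## VII. Conclusion

At high SNR and without feedback, shaping, amplitude correlation, and knowledge of the phase-noise law at the transmitter are together worth at most 0.1206 bit over one iid Nakagami input. No block-independent input has a better guarantee over stationary ergodic phase noise. Under a peak constraint the corresponding value is 0.0861 bit, and the Wiener family attains it.

Two constants are determined only to within a factor of about two: the minimax loss over the Wiener family under an average-power constraint, and the largest gain over a tuned iid input. The constants in the error terms were not optimized, so the bounds are not intended as numerical estimates at moderate SNR.

## Appendix I: Proof of (13)

For $f\in\mathcal F$, let
$$f_1(t)=\int_t^\infty\Big(f'(s)-\frac1{2s}\Big)^+ds.$$
By (7), the integrand vanishes for $s\le1$ and is at most $3/s^2$ otherwise. Hence $0\le f_1(t)\le6(1+t)^{-1/2}$.

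The function $f_0=f+f_1$ has derivative $\min\{f'(t),1/(2t)\}$. Therefore $g(x)=f_0(Px)-\mathbb Ef_0(P\xi)$ is admissible in (13), and $\mathbb Eg(\xi)=0$. Moreover,
$$\mathbb Ef(P\xi)-f(Px)+\eta(Px)\le-g(x)+8(1+Px)^{-1/2}.$$
Since $e^{8a}\le1+e^8a$ for $a\in[0,1]$, the integral defining $K$, divided by $P$, is at most
$$\int_0^\infty e^{-g(x)}e^{-c(Px)}\big[1+e^8(1+Px)^{-1/2}\big]dx. \tag{22}$$
Because $\mathbb E\xi\le1$,
$$-g(x)=\mathbb E[g(\xi)-g(x)]\le\tfrac12\mathbb E\ln(1+\xi/x)\le\tfrac12\ln(1+1/x).$$
Thus $e^{-g(x)}\le\sqrt{2/x}$ for $x\le1$, and $e^{-g(x)}\le\sqrt2$ for $x\ge1$. The second term in the bracket of (22) therefore contributes $O(P^{-1/2}\ln P)$, uniformly in $f$.

Under (2a), $e^{-c(Px)}=v(x)$. Under (2b), the difference $e^{-c(Px)}-v(x)$ equals $e^{-P^{1/4}(x-1)}\mathbf 1\{x>1\}$, which adds at most $\sqrt2P^{-1/4}$ to the first term. This proves (13). ∎

## Appendix II: Proof of Lemma 2

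Let $p$ and $G$ be the density and distribution function of $\tau$. Write $\Lambda_\theta$ for the value of $\Lambda$ at $u(\tau)=\theta\tau$. For an interval $S$ of probability $\omega>0$, write $\mathbb E_S$ for expectation given $\tau\in S$.

### A. Conditioning on an interval

We first show that
$$\ln\mathbb E_Se^{\theta\tau}-\theta\,\mathbb E_S\tau\le\Lambda_\theta. \tag{23}$$
This is a form of the known fact that truncating a log-concave law reduces its dispersion (see [16], [17]). We include the argument.

Assume $\omega<1$, and let $T=G^{-1}$. The function $\rho=p\circ T=1/T'$ is concave, since its derivative $(\ln p)'\circ T$ is nonincreasing. Extend it continuously to $[0,1]$.

The conditional quantile function is $T_S(a)=T(a_0+\omega a)$, where $a_0=G(\inf S)\le1-\omega$. By concavity and nonnegativity,
$$\rho(a_0+\omega a)\ge\omega\rho(a)+(1-\omega)\rho\Big(\frac{a_0}{1-\omega}\Big)\ge\omega\rho(a).$$
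Hence $T_S'\le T'$, so both $T_S$ and $T-T_S$ are nondecreasing. Chebyshev's association inequality and Jensen's inequality give
$$\int_0^1e^{\theta T}\ge\int_0^1e^{\theta T_S}\int_0^1e^{\theta(T-T_S)}\ge e^{\theta(\mathbb E\tau-\mathbb E_S\tau)}\int_0^1e^{\theta T_S}.$$
This is (23).

### B. Decomposition into ordered pieces

Add a constant to $u$ so that $\hat p=e^up$ is a probability density, and let $\hat G$ be its distribution function. The moment assumption makes this possible and gives $\hat p$ a finite mean. Now $\Lambda(u)=-\int up$.

The open set $\{\hat G\ne G\}$ is a countable union of disjoint open intervals. Outside this set, $\hat p=p$ almost everywhere, because an absolutely continuous function has derivative zero almost everywhere on its zero set. Thus $up=0$ almost everywhere outside it.

On each of the intervals $S$, the difference $\hat G-G$ has constant sign and vanishes at both ends, as a limit if an end is infinite. The two laws therefore give $S$ the same probability $\omega_S>0$. Their conditional laws on $S$ are stochastically ordered and have density ratio $e^u$. Let $\hat{\mathbb E}_S$ denote conditional expectation under $\hat p$. The relative entropy between the two conditional laws is then $d_S=\hat{\mathbb E}_Su$.

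If $\hat p$ is stochastically larger on $S$, take $\theta=\theta_+$, so that $u-\theta\tau$ is nonincreasing. Otherwise take $\theta=\theta_-$, so that $u-\theta\tau$ is nondecreasing. In both cases $\hat{\mathbb E}_S[u-\theta\tau]\le\mathbb E_S[u-\theta\tau]$. Rearranging, and then using the Gibbs inequality and (23), we obtain
$$-\mathbb E_Su\le\theta\hat{\mathbb E}_S\tau-d_S-\theta\mathbb E_S\tau\le\ln\mathbb E_Se^{\theta\tau}-\theta\mathbb E_S\tau\le\Lambda_\theta.$$
Since $\sum_S\omega_S\le1$ and $\Lambda_\theta\ge0$,
$$\Lambda(u)=\sum_S\omega_S(-\mathbb E_Su)\le\max\{\Lambda_{\theta_-},\Lambda_{\theta_+}\}.\qquad∎$$

## Appendix III: Proof of Lemma 5

The offset, the row indices, and the tables determine $\boldsymbol\phi$, and they affect $\mathbf z$ only through it. Hence $F(\mathbf s)$ is the mutual information between these three objects and $\mathbf z$.

### A. The lower bound

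Condition on the offset and the tables. The row indices are independent, so $F(\mathbf s)$ is at least the sum, over complete segments, of the information that each segment carries about its index given the table.

Consider one segment, with selected row $\vartheta$. Let
$$\imath=\sum_k\imath_k,\qquad \imath_k=\ln\frac{p(z_k|\vartheta_k)}{\bar p(z_k)},$$
where the sum runs over the segment. Then $\mathbb E[\imath_k|s_k]=f_{\rm u}(s_k)$. The other rows are independent of $\vartheta$ and of the segment's output. Jensen's inequality over those rows bounds the information in the segment from below by
$$-\mathbb E\ln\big(J^{-1}+e^{-\imath}\big)\ge\mathbb E\min\{LR,\imath\}-\ln2. \tag{24}$$

We next bound the second moment of $\imath_k$. Let $r=2\sqrt{s_k}|z_k|$, and let $I_0$ be the modified Bessel function. Then $\imath_k\le\ln(e^r/I_0(r))$. Restricting the integral below to $\theta\le(1+r)^{-1/2}$ gives
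$$e^{-r}I_0(r)=\frac1\pi\int_0^\pi e^{-r(1-\cos\theta)}d\theta\ge\frac{e^{-1/2}}{\pi\sqrt{1+r}}.$$
Thus $\imath_k\le2+\frac12\ln(1+r)\le2+\frac12\sqrt r$, and $(\imath_k^+)^2\le8+r/2$. Since $r\le s_k+|z_k|^2$, we have $\mathbb E[r|s_k]\le2s_k+1$.

For the negative part, $\mathbb E[e^{-\imath_k}|s_k]=1$ gives $\Pr(\imath_k<-a\,|\,s_k)\le e^{-a}$. Its second moment is therefore at most 2. Altogether,
$$\mathbb E[\imath_k^2|s_k]\le11+s_k.$$

Now average over a block-independent input, and take $L$ to be a multiple of $M$. Every segment then has $\mathbb E\imath=LB$ and mean energy at most $LP$, whatever the offset. The terms $\imath_k$ form independent groups of size at most $M$, so
$$\operatorname{Var}\imath\le M\sum_k\mathbb E\imath_k^2\le ML(11+P).$$
There are at least $n/L-2$ complete segments. Hence (24) gives
$$\liminf_n\frac1n\mathbb EF(\mathbf s)\ge\min\{R,B\}-\sqrt{\frac{M(11+P)}L}-\frac{\ln2}L. \tag{25}$$

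### B. The upper bound

The offset has entropy $\ln(NL)$, and the row indices have entropy $N\ln J$ per frame. Given these, the $JL$ entries of each table are independent and are observed at disjoint sets of times, each of size at most $N$.

An entry observed with total energy $E$ contributes at most $\ln(1+E)$. For an iid input of power at most $2P$, its mean contribution is at most $\ln(1+2NP)$. The $n$ symbols meet at most $n/(NL)+2$ frames, and $J\le2e^{LR}$. Therefore
$$\limsup_n\frac1n\mathbb EF(\mathbf s)\le R+\frac{\ln2}L+\frac JN\ln(1+2NP). \tag{26}$$
Choosing $L$ large and then $N$ large makes the error terms in (25) and (26) smaller than $\epsilon$. ∎
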